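\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\uball}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Borel selections and conjugates of integral functionals on constrained measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rockafellar's duality for integral functionals, with Perkki\"o's necessary and sufficient conditions, is extended to measures that satisfy an arbitrary linear differential constraint or, more generally, any localizable weak$^*$-compact constraint. The extension rests on a selection theorem that produces one Borel function for all constrained measures at once. The same theorem shows that every Lebesgue null set carries a Borel field of subspaces of the wave cone that contains the directions of all such measures.
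\end{abstract}

\section{Introduction}

Let $T$ be a compact metric space, $C$ the space of continuous functions from $T$ to $\reals^d$, and $M$ its dual, the space of $\reals^d$-valued Borel measures with the total variation norm. For $\theta\in M$ and a bounded Borel function $y$ we write
\[
\langle y,\theta\rangle:=\int y\,d\theta,\qquad \xi^\theta:=d\theta/d|\theta|,
\]
and we call $\xi^\theta$ the {\em direction} of $\theta$. Rockafellar \cite{roc71} expressed the conjugate of a convex integral functional $\int h_t(y_t)d\mu_t$ on $C$ as an integral functional on $M$, in which singular measures are priced by the support function of $D_t:=\cl\dom h_t$. Perkki\"o \cite{per17} proved that the formula is valid exactly when $D$ is inner semicontinuous and a density condition holds.

In problems with several independent variables, the measure is seldom arbitrary. It is a gradient, a strain, a flux or a current. Point masses are then unavailable, inner semicontinuity ceases to be necessary, and the natural dual variables are discontinuous. Stresses, calibrations and flat forms are defined only almost everywhere, and they act on singular measures through integration by parts. The obstacle to a pointwise duality theory is that their values have to be chosen consistently for uncountably many mutually singular measures.

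This article removes the obstacle for every weak$^*$-compact constraint that can be localized. The class includes all linear differential constraints with smooth coefficients, without ellipticity or rank conditions. Theorems~\ref{thm:sel} and~\ref{thm:isc} show that each dual variable is integration against a single Borel function, which can be made to satisfy convex constraints at every point. Theorem~\ref{thm:main} then gives necessary and sufficient conditions for Rockafellar's formula, and the relaxed functional when they fail. It assumes neither continuity nor growth of the integrand. Theorem~\ref{thm:null} describes the singular parts. On each Lebesgue null set, the directions of all constrained measures lie in one Borel field of subspaces of the wave cone.

The pairings by integration by parts go back to Whitney \cite{whi57}, Anzellotti \cite{anz83}, and Kohn and Temam \cite{kt83}. The pointwise formulas of \cite{ccdm} for Anzellotti's pairing use averages over sets that are oriented by the measure. The precise stress of \cite{ddm06} is defined relative to a given measure, and is identified intrinsically for strictly convex yield sets. Integral representations of convex functionals are given in \cite{bv88} for unconstrained measures and in \cite{bdm93} for gradients of scalar functions. For strains, \cite{cfv20} allows nonconvex functionals but assumes continuity in the space variable. The averaging in Theorem~\ref{thm:sel} is in the spirit of Koml\'os \cite{kom67}, whose theorem concerns one measure. Mokobodzki's medial limits \cite{mey73} treat all measures at once, but they need an additional set-theoretic axiom and are only universally measurable.

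Theorem~\ref{thm:null} contains the structure theorem of De Philippis and Rindler \cite{dr16}, and hence Alberti's rank-one theorem \cite{alb93}. What it adds is that the subspaces depend on the null set alone. As in \cite{dr16}, the analytic ingredient is a weak type estimate for singular integrals. We use it in the dual form of Uy \cite{uy79} and Davie and {\O}ksendal \cite{do82}. A special case is the existence of tangent fields to null sets. This was proved in the plane by Alberti, Cs\"ornyei and Preiss \cite{acp05}, and an extension to all dimensions was announced by Cs\"ornyei and Jones (see \cite{dr16}). No priority is claimed for that special case.

Section~\ref{sec:sel} proves the selection theorems and Section~\ref{sec:main} the results on conjugates. Section~\ref{sec:null} treats null sets under differential constraints, using a lemma from the appendix.

\section{Constraints and Borel selections}\label{sec:sel}

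Measurability always refers to the Borel $\sigma$-algebra. We use the standard facts on measurable set-valued mappings from \cite[Chapter~14]{rw98}. In particular, a measurable mapping with nonempty closed values has a {\em Castaing representation}, that is, a sequence of Borel selections that is dense in each value.

\begin{definition}
A {\em constraint} is a convex, symmetric, weak$^*$-compact set $K\subset M$ whose multipliers are dense in $C(T;\reals)$. Here a continuous $\phi$ is a {\em multiplier} if $\phi K\subseteq mK$ for some $m$.
\end{definition}

We fix a constraint $K$. It is norm bounded and weak$^*$-metrizable. Let $M_K$ be the norm closure of $\lin K=\bigcup_m mK$. Multipliers preserve $M_K$ and are dense in every $L^1(|\theta|)$, so
\begin{equation}\label{eq:mod}
w\theta\in M_K\qquad\forall\,\theta\in M_K,\ w\in L^1(|\theta|;\reals).
\end{equation}
Thus $M_K$ is stable under restriction to Borel sets. A statement about $(t,\xi)\in T\times\reals^d$ holds {\em quasi everywhere} (q.e.) if, for every $\theta\in M_K$, it holds at $(t,\xi^\theta_t)$ for $|\theta|$-almost every $t$. For a bounded Borel function $y$ we set
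\[
\|y\|_K:=\sup_{\theta\in K}|\langle y,\theta\rangle|.
\]
The unit ball of $M$ is a constraint, and for it q.e.\ means at every $t$ and every unit vector $\xi$. The main example is the following.

\begin{example}\label{ex:pde}
Let $\Omega\subset\reals^n$ be bounded and open, $T=\cl\Omega$, and let $\A=\sum_{|\alpha|\le k}A_\alpha(t)\partial^\alpha$, $k\ge1$, act on $\reals^d$-valued functions. The coefficients are real matrices that are smooth on $\reals^n$. With $\A^*$ the formal adjoint,
\[
K_\A:=\{\theta\in M\mid \|\theta\|\le1,\ |\langle\A^*\psi,\theta\rangle|\le\|\psi\|_{C^{k-1}}\ \forall\psi\in C_c^\infty(\Omega)\}
\]
is a constraint. Indeed, it is weak$^*$-closed, and every $\phi\in C^\infty(\reals^n)$ is a multiplier because $\psi\mapsto\phi\A^*\psi-\A^*(\phi\psi)$ has order at most $k-1$. The span of $K_\A$ contains every $\theta\in M$ for which $\A\theta$ is a finite measure in $\Omega$. This covers derivatives of functions of bounded variation, strains of functions of bounded deformation and fluxes with measure divergence. The span also contains $C_c^\infty(\Omega;\reals^d)$, so $L^1(\Omega;\reals^d)\subset M_{K_\A}$.
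\end{example}

The next theorem is the basis of the article. The sequence in it need not converge at any point, nor in measure with respect to any $\theta\neq 0$.

\begin{theorem}\label{thm:sel}
Let $E\subseteq T$ be a Borel set and $(y^\nu)$ a uniformly bounded sequence of Borel functions from $T$ to $\reals^d$. Assume that $(y^\nu)$ is Cauchy in $\|\cdot\|_K$ and that the restriction of each $y^\nu$ to $E$ is continuous. Then there is a Borel function $y:E\to\reals^d$ such that
\begin{align*}
y_t&\in\bigcap_m\cl\co\{y^\nu_t\mid\nu\ge m\}&&\forall t\in E,\\
\int_E y\,d\theta&=\lim_\nu\int_E y^\nu d\theta&&\forall\theta\in M_K.
\end{align*}
\end{theorem}

\begin{proof}
Let $|y^\nu|\le c$ for all $\nu$. The limit $\ell(\theta):=\lim\langle y^\nu,\theta\rangle$ exists on $M_K$, and $|\ell(\theta)|\le c\|\theta\|$. Every continuous $\phi$ satisfies
\begin{equation}\label{eq:unif}
\lim_\nu\sup_{\theta\in K}|\langle y^\nu,\phi\theta\rangle-\ell(\phi\theta)|=0.
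\end{equation}
For multipliers this is the Cauchy property, and the general case follows by uniform approximation.

We first construct $y$, without reference to any measure. For all $\nu$ and $j\ge1$ there are continuous functions $\phi_a^{\nu,j}\ge0$, $a\in\mathbb N$, such that
\begin{enumerate}
\item[(a)] $\sum_a\phi^{\nu,j}_a\le1$ on $T$, with equality on $E$,
\item[(b)] $\{\phi_a^{\nu,j}>0\}$ has diameter at most $1/j$, and the oscillation of $y^\nu$ on $E\cap\{\phi_a^{\nu,j}>0\}$ is at most $1/j$.
\end{enumerate}
Indeed, each point of $E$ admits a continuous $\chi:T\to[0,1]$ that satisfies (b) and equals one near the point. By the Lindel\"of property, $E$ is covered by countably many of the sets $\{\chi_a=1\}$, and we take $\phi_a^{\nu,j}:=\chi_a\prod_{b<a}(1-\chi_b)$.

A {\em word} $s$ is a finite sequence in $\mathbb N$. Its length is $|s|$, and $sa$ is $s$ followed by $a$. Fix numbers $\epsilon_s>0$ with a finite sum over all words, and put $\Phi_\emptyset:=1$. Given the continuous function $\Phi_s$, use \eqref{eq:unif} to choose $\nu(s)>|s|$ with
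\begin{equation}\label{eq:choice}
\sup_{\theta\in K}|\langle y^{\nu(s)},\Phi_s\theta\rangle-\ell(\Phi_s\theta)|\le\epsilon_s,
\end{equation}
and then define $\Phi_{sa}:=\Phi_s\phi_a^{\nu(s),|s|+1}$. On $E$ we have $\sum_{|s|=j}\Phi_s=1$, so
\[
z^j_t:=\sum_{|s|=j}\Phi_s(t)y_t^{\nu(s)}\in\cl\co\{y^\nu_t\mid\nu\ge j\}\qquad\forall t\in E.
\]
The cluster points of the bounded sequence $\frac1N\sum_{j<N}z^j_t$ form a measurable mapping with nonempty closed values \cite[Theorem~14.20]{rw98}. Let $y$ be a Borel selection of it. Then $y$ has the first property in the statement.

Now fix a nonzero $\theta\in K$ and write $\xi=\xi^\theta$. By \eqref{eq:mod}, $w\mapsto\ell(w\theta)$ is a bounded linear functional on $L^1(|\theta|)$, so $\ell(w\theta)=\int w\rho\,d|\theta|$ for a Borel function $\rho$ with $|\rho|\le c$. We claim that
\begin{equation}\label{eq:claim}
\frac1N\sum_{j<N}z^j_t\cdot\xi_t\to\rho_t\qquad\text{for $|\theta|$-a.e.\ }t\in E.
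\end{equation}
This gives $y\cdot\xi=\rho$ a.e.\ on $E$, and hence $\int_Ey\,d\theta=\ell(1_E\theta)$. Both sides of the last equality are linear and norm continuous in $\theta$, so the theorem follows from the claim.

To prove \eqref{eq:claim}, draw a point $t$ with law $|\theta|/\|\theta\|$. Given $t$, let $(s_j)$ be the following Markov chain, started at $s_0=\emptyset$. From a word $s$ it moves to $sa$ with probability $\phi_a^{\nu(s),|s|+1}(t)$, and with the remaining probability it moves to an absorbing state $\dagger$. Thus $\PP(s_j=s\mid t)=\Phi_s(t)$ when $|s|=j$. Let $\F_j:=\sigma(s_0,\dots,s_j)$, write $\EE_j$ for the conditional expectation given $\F_j$, and define
\[
g_j:=y_t^{\nu(s_j)}\cdot\xi_t-\rho_t\quad\text{if }s_j\ne\dagger,\qquad g_j:=0\quad\text{if }s_j=\dagger.
\]
We treat separately the three terms in
\[
g_j=\EE_jg_j+(\EE_{j+1}g_j-\EE_jg_j)+(g_j-\EE_{j+1}g_j).
\]
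The events $\{s_j=s\}$ are atoms of $\F_j$, so \eqref{eq:choice} gives
\[
\sum_j\EE|\EE_jg_j|=\frac1{\|\theta\|}\sum_s\Big|\int\Phi_s\,(y^{\nu(s)}\cdot\xi-\rho)\,d|\theta|\Big|\le\frac1{\|\theta\|}\sum_s\epsilon_s<\infty.
\]
Hence the first term tends to zero almost surely. The second terms are uniformly bounded martingale differences, so their arithmetic means tend to zero almost surely.

For the third term, let $B\in\F_\infty$ be the event that the chain never reaches $\dagger$. By (a), $B$ contains $\{t\in E\}$ up to a null set. Almost surely on $B$, the point $t$ lies in each of the sets $\{\Phi_{s_j}>0\}$. Their diameters tend to zero, so on $B$ the point $t$ is a measurable function of the chain. Martingale convergence now yields, for every bounded Borel $f$,
\begin{equation}\label{eq:levy}
\EE_jf(t)\to f(t)\qquad\text{a.s.\ on }\{t\in E\}.
\end{equation}
On an atom $\{s_{j+1}=sa\}$, property (b) provides a constant vector $v$ with $|v|\le c$ and
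\[
|g_j-(v\cdot\xi_t-\rho_t)|\le\frac1{j+1}+2c\,1_{T\setminus E}(t)\quad\text{a.s.}
\]
Therefore, almost surely on $\{t\in E\}$,
\[
|g_j-\EE_{j+1}g_j|\le\frac2{j+1}+2c\,\EE_{j+1}1_{T\setminus E}(t)+c|\xi_t-\EE_{j+1}\xi_t|+|\rho_t-\EE_{j+1}\rho_t|,
\]
and the right side tends to zero by \eqref{eq:levy}.

We have shown that $\frac1N\sum_{j<N}g_j\to0$ almost surely on $\{t\in E\}$. On this event $\EE[g_j\mid t]=z^j_t\cdot\xi_t-\rho_t$, so \eqref{eq:claim} follows by bounded convergence.
\end{proof}

For a measurable mapping $S$ with nonempty closed convex values, let $\sigma_{S_t}(x):=\sup_{v\in S_t}v\cdot x$ and
\[
J_{\sigma_S}(\theta):=\int\sigma_{S_t}(\xi^\theta_t)\,d|\theta|_t.
\]
An integral is $+\infty$ unless the positive part of its integrand is integrable. The mapping $S$ is {\em inner semicontinuous} (isc) if $\{t\mid S_t\cap O\ne\emptyset\}$ is open for all open $O$. In that case the set $C(S)$ of its continuous selections is nonempty \cite{mic56}, and
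\begin{equation}\label{eq:sf}
\sup_{y\in C(S)}\langle y,\theta\rangle=J_{\sigma_S}(\theta)\qquad\forall\theta\in M
\end{equation}
by \cite[Theorem~6]{roc71} or \cite[Theorem~1]{per17}. Combined with Theorem~\ref{thm:sel}, this identity turns an inequality between functionals into a selection. We denote by $\uball_c$ the closed ball of radius $c$ around the origin.

\begin{theorem}\label{thm:isc}
Let $S$ be isc with nonempty closed convex values in $\uball_c$, and let $\ell$ be a linear functional on $\lin K$ that is weak$^*$-continuous on $K$. Then $\ell\le J_{\sigma_S}$ on $K$ if and only if there is a Borel function $y$ with
\[
y_t\in S_t\quad\forall t\in T\qquad\text{and}\qquad\ell(\theta)=\int y\,d\theta\quad\forall\theta\in\lin K.
\]
In particular, if $|\ell(\theta)|\le c\|\theta\|$ on $K$, then $\ell$ is integration against a Borel function bounded by $c$.
\end{theorem}

\begin{proof}
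The inequality clearly holds if $y$ exists. Conversely, assume the inequality. The function $\ell(\theta)-\langle y,\theta\rangle$ is affine in each variable and continuous in $\theta$ on the compact convex set $K$. By the minimax theorem \cite{fan53} and \eqref{eq:sf},
\[
\inf_{y\in C(S)}\max_{\theta\in K}\{\ell(\theta)-\langle y,\theta\rangle\}=\max_{\theta\in K}\{\ell(\theta)-J_{\sigma_S}(\theta)\}=0.
\]
As $K$ is symmetric, there are $y^\nu\in C(S)$ such that $\langle y^\nu,\cdot\rangle\to\ell$ uniformly on $K$. Apply Theorem~\ref{thm:sel} with $E=T$. The last claim is the case $S\equiv\uball_c$.
\end{proof}

\begin{example}\label{ex:flat}
Let $T\subset\reals^n$ be a closed ball, and let $K$ consist of the normal $m$-currents in $T$ whose mass and boundary mass add up to at most one. Smooth functions are multipliers. The set $K$ is compact in the flat norm \cite[4.2.17]{fed69}, so the flat and weak$^*$ topologies agree on it, and $M_K$ is the space of flat chains of finite mass in $T$ \cite[4.1.17]{fed69}. A flat cochain is a linear functional that is bounded in the flat norm, and hence in mass. Wolfe's theorem \cite{whi57} associates with it a form defined almost everywhere. By Theorem~\ref{thm:isc}, there is a bounded Borel form whose ordinary integral over every flat chain of finite mass is the value of the cochain.
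\end{example}

The fact that $y_t\in S_t$ at every point allows one to pass from properties of measures to properties of sets. For normal $1$-currents, Alberti and Marchese \cite{am16} attach a bundle of tangent spaces to each measure. The next result says when one bundle of a given dimension serves a whole set.

\begin{corollary}\label{cor:bundle}
Let $E\subseteq T$ be $\sigma$-compact and $0\le m<d$. The following are equivalent.
\begin{enumerate}
\item The densities of any $m+1$ measures of $K$, with respect to a common dominating measure, are linearly dependent almost everywhere on $E$.
\item There is a measurable field of subspaces $V_t$, $t\in E$, with $\dim V_t\le m$ and $\xi\in V_t$ q.e.\ on $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly 2 implies 1. For the converse we may assume that $E$ is compact. The matrix-valued measures with $d$ columns in $K$ form a constraint $K^d$. Let $S_t$ be the set of symmetric matrices $Y$ with $0\le Y\le I$, subject to $\tr Y=d-m$ when $t\in E$. This mapping is isc because $E$ is closed.

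By 1, the direction of a measure in $K^d$ has rank at most $m$ a.e.\ on $E$. Its columns are then annihilated by an orthogonal projection of rank $d-m$. Outside $E$ we have $0\in S_t$. Thus $J_{\sigma_S}\ge0$ on $K^d$, and Theorem~\ref{thm:isc} with $\ell=0$ gives a Borel selection $Y$ of $S$ whose columns integrate to zero against all of $M_K$. By \eqref{eq:mod}, $Y_t\xi=0$ q.e. The rank of $Y_t$ is at least its trace, so we may take $V_t:=\ker Y_t$.
\end{proof}

\section{Integral functionals on constrained measures}\label{sec:main}

Let $C_K$ be the space of bounded Borel functions $y$ for which $\langle y,\cdot\rangle$ is weak$^*$-continuous on $K$. It contains $C$ and, by density of the multipliers, it is stable under multiplication by continuous scalar functions. By Theorem~\ref{thm:isc}, its elements account for {\em all} bounded linear functionals on $M_K$ that are weak$^*$-continuous on $K$. Closures and conjugates in this section refer to the pairing of $C_K$ with $M_K$.

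For a measurable mapping $S$ with nonempty closed convex values, we put
\[
C_K(S):=\{y\in C_K\mid y_t\cdot\xi\le\sigma_{S_t}(\xi)\text{ q.e.}\}.
\]
By \eqref{eq:mod}, $y\in C_K$ belongs to this set if and only if $\langle y,\cdot\rangle\le J_{\sigma_S}$ on $M_K$. Hence $C_K(S)$ is closed and convex.

\begin{definition}\label{def:isc}
The mapping $S$ is {\em $K$-isc} if there is a sequence $(y^i)$ in $C_K$ such that $\sigma_{S_t}(\xi)=\sup_iy^i_t\cdot\xi$ q.e.
\end{definition}

When $K$ is the unit ball, $C_K=C$ and the definition is Michael's characterization of inner semicontinuity \cite[Lemma~5.2]{mic56}. In general it is much weaker. For instance, let $\A$ be the curl in the plane and $\chi\in C_c^\infty(\Omega)$. Then $y_t=\chi(t)(g(t_2),0)$ belongs to $C_{K_\A}$ for every bounded Borel $g$. The reason is that, for $\theta\in K_\A$, the marginals of $\chi\theta_1$ in the variable $t_2$ are bounded in $BV$.

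We fix a finite measure $\mu\ge0$ such that $w\mu\in M_K$ for all $w\in L^1(\mu;\reals^d)$. In Example~\ref{ex:pde} this can be the Lebesgue measure on $\Omega$, and $\mu=0$ is always allowed. For two mappings $S$ and $S'$ as above,
\begin{equation}\label{eq:ae}
\sigma_S\le\sigma_{S'}\ \text{q.e.}\quad\Longrightarrow\quad S\subseteq S'\ \mu\text{-a.e.}
\end{equation}
To see this, let $v$ run through a Castaing representation of $S$, let $v'$ be its pointwise projection on $S'$, and put $w:=(v-v')/(1+|v-v'|)$. Then $\sigma_S(w)>\sigma_{S'}(w)$ wherever $w\ne0$, so $w\mu=0$.

Let $h$ be a convex normal integrand with every $h_t$ proper, and let $D_t:=\cl\dom h_t$. On $C_K$ and $M_K$, respectively, define
\[
I_h(y):=\int h(y)\,d\mu,\qquad J_{h^*}(\theta):=\int h^*(d\theta^a/d\mu)\,d\mu+J_{\sigma_D}(\theta^s),
\]
where $\theta=\theta^a+\theta^s$ is the Lebesgue decomposition with respect to $\mu$. Recall that $\sigma_{D_t}$ is the recession function of $h_t^*$. As in \cite{per17}, we assume properness: there are $\bar y\in C_K(D)$ and $\bar x\in L^1(\mu;\reals^d)$ with $I_h(\bar y)<\infty$ and $\int h^*(\bar x)d\mu<\infty$. By Fenchel's inequality, all the integrands above then have integrable negative parts.

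The first lemma corresponds to \cite[Lemma~3]{per17}.

\begin{lemma}\label{lem:J}
We have $(J_{h^*})^*=I_h+\delta_{C_K(D)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mod}, the supremum defining $(J_{h^*})^*(y)$ splits into one over $L^1(\mu;\reals^d)$ and one over the singular measures in $M_K$. The former equals $I_h(y)$ by the interchange rule \cite[Theorem~14.60]{rw98}. The latter is zero if $y\cdot\xi^\theta\le\sigma_D(\xi^\theta)$ holds $|\theta|$-a.e.\ for all singular $\theta\in M_K$. Otherwise it is $+\infty$, by restriction and scaling. When $I_h(y)<\infty$, the same inequality holds automatically for absolutely continuous $\theta$.
\end{proof}

A set $Z\subseteq C_K$ is {\em stable} if $\sum\phi_iy^i\in Z$ whenever $y^i\in Z$ and $(\phi_i)$ is a finite continuous partition of unity. The partition argument in the next lemma is that of Bouchitt\'e and Valadier \cite{bv88}.

\begin{lemma}\label{lem:hull}
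Let $Z\subseteq\dom I_h$ be nonempty and stable. There is a sequence $(y^i)$ in $Z$ such that $\Gamma_t:=\cl\{y^i_t\mid i\in\mathbb N\}$ is convex, $Z\subseteq C_K(\Gamma)$, $\sigma_Z=J_{\sigma_\Gamma}$ and
\begin{equation}\label{eq:hull}
(I_h+\delta_Z)^*(\theta)=\int(h+\delta_\Gamma)^*(d\theta^a/d\mu)\,d\mu+J_{\sigma_\Gamma}(\theta^s)\qquad\forall\theta\in M_K.
\end{equation}
\end{lemma}

\begin{proof}
The space of continuous functions on the compact metrizable set $K$ is separable. Hence each set $\{y\in Z\mid\sup|y|\le m\}$, $m\in\mathbb N$, has a countable $\|\cdot\|_K$-dense subset. Let $(y^i)$ list the rational convex combinations of all the chosen functions. Then $\Gamma$ is measurable and convex-valued. A uniformly bounded sequence that converges in $\|\cdot\|_K$ converges against every measure in $M_K$. Since $C_K(\Gamma)$ is closed, it contains $Z$. By \eqref{eq:ae}, each $y\in Z$ lies in $\Gamma$ $\mu$-a.e., so Fenchel's inequality gives $\le$ in \eqref{eq:hull}.

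For the reverse inequality, let $\lambda:=\mu+|\theta^s|$ and let $u^i\in L^1(\lambda)$ be the density of the scalar measure $y^i\cdot\theta-h(y^i)\mu$. Stability of $Z$ and convexity of $h$ give
\[
(I_h+\delta_Z)^*(\theta)\ge\int\sum_{i\le m}\phi_iu^i\,d\lambda
\]
for every continuous partition of unity $(\phi_i)_{i\le m}$. Such partitions approximate any finite Borel partition $\lambda$-a.e., so the right side may be replaced by $\int\max_{i\le m}u^id\lambda$. By monotone convergence, it may be replaced by $\int\sup_iu^id\lambda$.

We have $\sup_iu^i=\sigma_\Gamma(\xi^\theta)$ $|\theta^s|$-a.e. For $\mu$-a.e.\ $t$, the convex function $h_t+\delta_{\Gamma_t}$ is finite at every $y^i_t$. The relative interior of its domain is then $\rint\Gamma_t$. The function is continuous on this set, and its conjugate is determined by its values there \cite[Corollary~12.2.2]{roc70}. Thus
\[
\sup_i\{y^i_t\cdot x-h_t(y^i_t)\}=(h_t+\delta_{\Gamma_t})^*(x)\qquad\forall x\in\reals^d,
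\]
which proves \eqref{eq:hull}. The sequence was chosen independently of $h$, and the case $h=0$ reads $\sigma_Z=J_{\sigma_\Gamma}$.
\end{proof}

We can now characterize conjugacy. When $K$ is the unit ball, the equivalence of 1 and 2 below is \cite[Theorem~5]{per17} for compact metric $T$.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item $I_h+\delta_{C_K(D)}$ and $J_{h^*}$ are conjugate to each other.
\item $D$ is $K$-isc and $C_K(D)=\cl(\dom I_h\cap C_K(D))$.
\item There is a sequence $(z^i)$ in $\dom I_h$ with $\sigma_{D_t}(\xi)=\sup_iz^i_t\cdot\xi$ q.e.
\item $J_{h^*}$ is a supremum of norm continuous affine functions on $M_K$ that are weak$^*$-continuous on $K$.
\end{enumerate}
Under these conditions, $\theta\in M_K$ is a subgradient of $I_h+\delta_{C_K(D)}$ at $y\in C_K(D)$ if and only if
\begin{equation}\label{eq:sd}
d\theta^a/d\mu\in\partial h(y)\quad\mu\text{-a.e.},\qquad y\cdot\xi^\theta=\sigma_D(\xi^\theta)\quad|\theta^s|\text{-a.e.}
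\end{equation}
Whether or not they hold, $(J_{h^*})^{**}$ is the integral functional \eqref{eq:hull} associated with $Z=\dom I_h\cap C_K(D)$.
\end{theorem}

\begin{proof}
The set $Z=\dom I_h\cap C_K(D)$ is nonempty and stable. Let $(y^i)$ and $\Gamma$ be given by Lemma~\ref{lem:hull}. The last claim follows from Lemma~\ref{lem:J}. The same lemma shows that 1 means $J_{h^*}=(J_{h^*})^{**}$, which is equivalent to 4 by Theorem~\ref{thm:isc}. Since $y^i\in C_K(D)$, we have $\sigma_\Gamma\le\sigma_D$ q.e. We show that each of 1, 2 and 3 is equivalent to
\begin{equation}\label{eq:version}
\sigma_\Gamma=\sigma_D\quad\text{q.e.}
\end{equation}

Assume \eqref{eq:version}. Then 3 holds and $D$ is $K$-isc. By \eqref{eq:ae}, $\Gamma=D$ $\mu$-a.e., so \eqref{eq:hull} equals $J_{h^*}$ and 1 holds. Moreover, $\sigma_Z=J_{\sigma_D}\ge\sigma_{C_K(D)}$. By separation, the convex set $Z$ is dense in $C_K(D)$, which gives 2.

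Assume 1. The recession function of $(I_h+\delta_Z)^*$ is $\sigma_Z=J_{\sigma_\Gamma}$. That of $J_{h^*}$, computed at $\bar x\mu$ by monotone convergence, is $J_{\sigma_D}$. Hence $J_{\sigma_\Gamma}=J_{\sigma_D}$ on $M_K$. Restricting $\theta$ to the set where $\sigma_\Gamma(\xi^\theta)<\min\{m,\sigma_D(\xi^\theta)\}$ shows that this set is $|\theta|$-null for each $m$. This is \eqref{eq:version}.

Under 3, the functions $z^i$ lie in $Z\subseteq C_K(\Gamma)$. Under 2, the functions of Definition~\ref{def:isc} lie in $C_K(D)=\cl Z\subseteq C_K(\Gamma)$. In both cases $\sigma_D\le\sigma_\Gamma$ q.e., so \eqref{eq:version} holds.

Finally, under 1, $\theta$ is a subgradient at $y\in C_K(D)$ exactly when $I_h(y)+J_{h^*}(\theta)=\langle y,\theta\rangle$. The difference of the two sides is the sum of the integrals of the nonnegative functions $h(y)+h^*(d\theta^a/d\mu)-y\cdot d\theta^a/d\mu$ and $\sigma_D(\xi^\theta)-y\cdot\xi^\theta$, against $\mu$ and $|\theta^s|$ respectively. It vanishes if and only if \eqref{eq:sd} holds.
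\end{proof}

\begin{remark}
The same function $y$ appears in \eqref{eq:sd} for all subgradients $\theta$. If $D$ is isc and uniformly bounded, Theorem~\ref{thm:isc} lets us take $y_t\in D_t$ for every $t$ without changing $\langle y,\cdot\rangle$. The second condition then says that $\xi^\theta_t$ is normal to $D_t$ at $y_t$. No strict convexity of $D_t$ is needed.
\end{remark}

For functionals of linear growth, conjugacy is the same as lower semicontinuity (lsc) along weak$^*$-convergent sequences that stay in a multiple of $K$.

\begin{lemma}\label{lem:ks}
Let $G:M_K\to\reals$ be convex and Lipschitz in the total variation norm. Then $G=G^{**}$ if and only if $G$ is weak$^*$-lsc on $mK$ for every $m$.
\end{lemma}

\begin{proof}
Necessity follows from the definition of $C_K$. For sufficiency, let $X$ be the Banach space of linear functionals on $\lin K$ that are weak$^*$-continuous on $K$. By the Dixmier--Ng theorem \cite{ng71}, $\lin K$ with unit ball $K$ is the dual of $X$. By the Krein--\v{S}mulian theorem, the restriction of $G$ to $\lin K$ is lsc in the topology induced by $X$. It is therefore a supremum of functions $\ell-\beta$ with $\ell\in X$ and $\beta\in\reals$.

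If $G$ is $c$-Lipschitz, each such $\ell$ satisfies $|\ell(\theta)|\le c\|\theta\|$, so it is given by an element of $C_K$, by Theorem~\ref{thm:isc}. The resulting supremum is $c$-Lipschitz on $M_K$. It agrees with $G$ on a dense subspace, and hence everywhere.
\end{proof}

\begin{corollary}\label{cor:lsc}
Assume that $D_t\subseteq\uball_c$ for all $t$. Then $J_{h^*}$ is weak$^*$-lsc on every $mK$ if and only if the conditions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Each $h^*_t$ is $c$-Lipschitz, so $J_{h^*}$ is finite and $c$-Lipschitz, and Lemma~\ref{lem:ks} applies.
\end{proof}

\begin{corollary}\label{cor:rep}
Let $F:M_K\to\reals$ be sublinear and norm continuous. Then $F=J_{\sigma_S}$ for some $K$-isc mapping $S$ if and only if $F$ is weak$^*$-lsc on $K$ and additive on mutually singular measures.
\end{corollary}

\begin{proof}
If $S$ is $K$-isc, then $J_{\sigma_S}$ is lsc on $K$ by Theorem~\ref{thm:main} with $\mu=0$ and $h=\delta_S$, and it is clearly additive. Conversely, Lemma~\ref{lem:ks} gives $F=\sigma_Z$ for $Z:=\{y\in C_K\mid\langle y,\cdot\rangle\le F\}$. Additivity and homogeneity give $\sum F(\phi_i\theta)=F(\theta)$ for partitions of unity by simple functions, and norm continuity extends this to continuous ones. Thus $Z$ is stable, and Lemma~\ref{lem:hull} with $h=0$ completes the proof.
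\end{proof}

\section{Differential constraints on null sets}\label{sec:null}

The conditions of Section~\ref{sec:main} involve only those directions that constrained measures take. We now describe these directions on a Lebesgue null set, for the constraint $K=K_\A$ of Example~\ref{ex:pde}. The {\em principal symbol} and the {\em wave cone} of $\A$ at $t$ are
\[
A_t(\zeta):=\sum_{|\alpha|=k}A_\alpha(t)\zeta^\alpha,\qquad\Lambda_t:=\bigcup_{\zeta\in\reals^n\setminus\{0\}}\ker A_t(\zeta).
\]
The theorem of \cite{dr16} says that the singular part of an $\A$-free measure has its direction in the wave cone almost everywhere. It is not used in the proof below.

\begin{theorem}\label{thm:null}
For every Borel set $E\subset\Omega$ of Lebesgue measure zero, there is a measurable field of linear subspaces $V_t\subseteq\Lambda_t$, $t\in E$, such that every $\theta\in M_{K_\A}$ satisfies
\[
\xi^\theta_t\in V_t\qquad\text{for $|\theta|$-a.e.\ }t\in E.
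\]
\end{theorem}

\begin{proof}
Fix $\bar t\in\Omega$ and $x\notin\Lambda_{\bar t}$, and let $\A_0:=\sum_{|\alpha|=k}A_\alpha(\bar t)\partial^\alpha$. The scalar operator $Lp:=x\cdot\A_0^*\A_0(px)$ has symbol $|A_{\bar t}(\zeta)x|^2$, so it is elliptic of order $2k$. The union of the dilates $\nu E$, $\nu=1,2,\dots$, is a null set. By Lemma~\ref{lem:uy} in the appendix, there is a periodic $p\in W^{2k,\infty}$ that is smooth and satisfies $Lp=1$ on an open set containing this union.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one on an open neighborhood $O$ of $\bar t$, and define
\[
\psi:=\A_0(px),\qquad\psi^\nu(t):=\nu^{-k}\chi(t)\psi(\nu t).
\]
Each $\psi^\nu$ is smooth near $E$. With constants $c$ independent of $\nu$,
\[
\|\psi^\nu\|_{W^{k,\infty}}\le c,\qquad\|\psi^\nu\|_{C^{k-1}}\le c/\nu.
\]
For $t\in E\cap O$ we have $x\cdot\A_0^*\psi^\nu(t)=(Lp)(\nu t)=1$, and therefore
\begin{equation}\label{eq:one}
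x\cdot\A^*\psi^\nu(t)\ge1-c|t-\bar t|-c/\nu.
\end{equation}

We apply Theorem~\ref{thm:sel} twice. First fix $\nu$, and let $\psi^{\nu,i}\in C_c^\infty(\Omega)$ be mollifications of $\psi^\nu$. They are bounded in $W^{k,\infty}$ by the norm of $\psi^\nu$, and they converge to $\psi^\nu$ in $C^{k-1}$. The continuous functions $\A^*\psi^{\nu,i}$ are thus bounded uniformly in $\nu$ and $i$. By the definition of $K_\A$, they form a Cauchy sequence in $\|\cdot\|_K$. They also converge to $\A^*\psi^\nu$ at each point of $E$. Theorem~\ref{thm:sel}, applied on all of $T$, gives Borel functions $y^\nu$ with
\[
\sup|y^\nu|\le c,\qquad\|y^\nu\|_K\le c/\nu,\qquad y^\nu=\A^*\psi^\nu\ \text{ on }E.
\]
In particular, the restriction of $y^\nu$ to $E$ is continuous, and $\langle y^\nu,\cdot\rangle\to0$ on $M_K$.

Next apply Theorem~\ref{thm:sel} to $(y^\nu)$ on $E$. In view of \eqref{eq:mod}, we obtain a bounded Borel function $y$ on $E$ such that $\int_Ey\,d\theta=0$ for all $\theta\in M_K$, that is,
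\begin{equation}\label{eq:perp}
y_t\cdot\xi=0\quad\text{q.e.\ on }E.
\end{equation}
By \eqref{eq:one}, $y_t\cdot x\ge1-c|t-\bar t|$ at every $t\in E\cap O$. As $y$ is bounded, $(\bar t,x)$ has an open neighborhood in which $y_t\cdot x'>0$ for all pairs $(t,x')$ with $t\in E$.

Countably many of these neighborhoods cover $\{(t,x)\mid t\in\Omega,\ x\notin\Lambda_t\}$. Let $z^1,z^2,\dots$ be the corresponding functions $y$, and set
\[
V_t:=\{x\in\reals^d\mid z^i_t\cdot x=0\ \forall i\},\qquad t\in E.
\]
This field is measurable, and $V_t$ contains no vector outside $\Lambda_t$. By \eqref{eq:perp}, $\xi\in V_t$ q.e.\ on $E$.
\end{proof}

Thus, on a null set, $J_{\sigma_D}$ depends only on the orthogonal projections of the sets $D_t$ onto the subspaces $V_t$. For the divergence and the curl, the theorem takes the following form, which for $n=2$ goes back to \cite{acp05}.

\begin{corollary}\label{cor:tan}
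Let $n\ge2$ and let $E\subset\reals^n$ be a Borel set of Lebesgue measure zero. There are Borel unit vector fields $a$ and $b$ on $E$ with the following properties.
\begin{enumerate}
\item If $\theta$ and its divergence are Radon measures, then $a\cdot\xi^\theta=0$ $|\theta|$-a.e.\ on $E$. In particular, every rectifiable curve is tangent to $a^\perp$ at $\mathcal H^1$-almost all of its points in $E$.
\item If $\theta$ and its curl are Radon measures, then $\xi^\theta=\pm b$ $|\theta|$-a.e.\ on $E$. In particular, this holds for the derivative of every scalar function of bounded variation.
\end{enumerate}
The same holds for measures defined only on an open subset of $\reals^n$.
\end{corollary}

\begin{proof}
By splitting $E$, we may assume that it lies in a ball $\Omega$. By using cutoff functions, we may assume that $\theta$ has compact support in $\Omega$. Apply Theorem~\ref{thm:null} to the row-wise divergence of $n\times n$ matrices, whose wave cone is the set of singular matrices. Let $W_t$ be the subspace of vectors $x$ such that $V_t$ contains each matrix that has $x$ as one row and zeros elsewhere. Placing $\theta$ in each row in turn shows that $\xi^\theta\in W$ $|\theta|$-a.e.\ on $E$. Every matrix with all rows in $W_t$ lies in $V_t$, so $W_t\ne\reals^n$, and we select a unit vector $a_t\in W_t^\perp$. The claim on curves follows by covering them, up to an $\mathcal H^1$-null set, with countably many embedded $C^1$ arcs.

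For 2, use the row-wise curl of $2\times n$ matrices, whose wave cone consists of the matrices of rank at most one. The same argument gives $\dim W_t\le1$, and we select a unit vector $b_t$ with $W_t\subseteq\reals b_t$.
\end{proof}

For gradients we can now remove the exceptional sets from Definition~\ref{def:isc}. The outcome is Michael's representation at every point, with $C_K$ in place of $C$.

\begin{theorem}\label{thm:bv}
Let $n=d\ge2$, let $\A$ be the curl and $K=K_\A$, and let $S$ be measurable with nonempty closed convex values in $\uball_c$. Then $J_{\sigma_S}$ is weak$^*$-lsc on $K$ if and only if there is a sequence $(z^i)$ in $C_K$ with
\[
S_t=\cl\{z^i_t\mid i\in\mathbb N\}\qquad\forall t\in T.
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:rep}. For necessity, the same corollary and \eqref{eq:mod} give a sequence $(y^i)$ in $C_K$ such that $\sigma_\Gamma=\sigma_S$ q.e., where $\Gamma_t:=\cl\{y^i_t\mid i\in\mathbb N\}$. By adding rational convex combinations, we may assume that $\Gamma$ is convex-valued. The Borel set $E:=\{t\mid\Gamma_t\ne S_t\}$ is contained in $\Omega$, since point masses on the boundary belong to $\lin K$. It is Lebesgue null by \eqref{eq:ae}.

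Let $b$ be the field of Corollary~\ref{cor:tan}. Let $N$ be the set of $t\in E$ at which $\sigma_{\Gamma_t}$ and $\sigma_{S_t}$ differ at $b_t$ or at $-b_t$. Testing the equality $\sigma_\Gamma=\sigma_S$ with $\theta$ and $-\theta$ shows that $|\theta|(N)=0$ for all $\theta\in K$. For $t\in E\setminus N$, the numbers $y^i_t\cdot b_t$ form a dense subset of the compact interval $\{v\cdot b_t\mid v\in S_t\}$. Hence the measurable mappings
\[
S^i_t:=\begin{cases}
\{y^i_t\}&\text{if }t\notin E,\\
\{v\in S_t\mid v\cdot b_t=y^i_t\cdot b_t\}&\text{if }t\in E\setminus N,\\
S_t&\text{if }t\in N
\end{cases}
\]
have nonempty closed values in $S_t$. By convexity, $\bigcup_iS^i_t$ is dense in $S_t$ for every $t$. Any Borel selection of $S^i$ has the same integrals as $y^i$ against the measures in $K$, so it belongs to $C_K$. The union of Castaing representations of the mappings $S^i$ is the required sequence.
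\end{proof}

\begin{remark}
We do not know whether Theorem~\ref{thm:bv} holds for every constraint, or whether inner semicontinuity in Theorem~\ref{thm:isc} can always be weakened to measurability.
\end{remark}

\section{Appendix}

The following lemma is a periodic variant of Uy's theorem \cite{uy79}. Its proof is the duality argument of \cite{do82}.

\begin{lemma}\label{lem:uy}
Let $L$ be a homogeneous scalar elliptic operator of order $l\ge1$ with constant real coefficients, and let $N\subset\reals^n$ be Lebesgue null. There are a $\mathbb Z^n$-periodic $p\in W^{l,\infty}(\reals^n)$ and an open set containing $N$ on which $p$ is smooth and $Lp=1$.
\end{lemma}

\begin{proof}
We work on the torus $\reals^n/\mathbb Z^n$. The image of $N$ is contained in an open set $U$ of measure at most $1/4$. For $f\in L^2$, let $Rf:=(\partial^\alpha q)_{|\alpha|=l}$, where $q$ is a periodic solution of $Lq=f-\int f$. The components of $R$ have the Fourier multipliers $\zeta^\alpha/L(\zeta)$, which are smooth and homogeneous of degree zero away from the origin. Hence $R$ is bounded on $L^2$. By the Calder\'on--Zygmund theorem (see \cite{cz54} and \cite[Section~I.5]{ste93}), its adjoint is of weak type $(1,1)$: for some $c>0$,
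\[
|\{|R^*g|>r\}|\le c\|g\|_{L^1}/r\qquad\forall g\in L^2,\ r>0.
\]

Let $W$ be the set of functions $w$ with $0\le w\le2$, $\int w=1$ and $w=0$ on $U$. It is convex and weakly compact in $L^2$. We claim that $RW$ meets the closed convex set $B:=\{v\in L^2\mid|v|\le4c\text{ a.e.}\}$. If not, strict separation gives a nonzero $g\in L^2$ with
\[
\inf_{w\in W}\int w\,R^*g>\sup_{v\in B}\int v\cdot g=4c\|g\|_{L^1}.
\]
The set $F$ of points outside $U$ at which $|R^*g|\le4c\|g\|_{L^1}$ has measure at least $1/2$. Thus $w=1_F/|F|$ belongs to $W$ and violates the inequality, which proves the claim.

Take $w\in W$ with $Rw\in B$, and let $p$ be a periodic solution of $Lp=1-w$. Its derivatives of order $l$ are the components of $-Rw$, so $p\in W^{l,\infty}$. On $U$ we have $Lp=1$, and $p$ is smooth there by elliptic regularity.
\end{proof}

\end{document}
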